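# CONCAVE OBJECTIVES AND THE COMPUTATION OF INVARIANT DENSITIES FOR ALMOST EVERYWHERE CONTINUOUS NONSINGULAR TRANSFORMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonsingular, almost everywhere continuous transformation of a compact metric space. We give a sequence of finite convex programs whose solutions converge in $L^1$ to an invariant density whenever $T$ has one, and whose values tend to zero otherwise. No expansion, mixing, uniqueness or finite entropy is assumed. The limit has the largest support among invariant densities, and the only dynamical input is the directed graph of transitions between the cells of a partition.

Among finite, continuous, strictly convex integrands, the partition-based moment method has this convergence property exactly for those that are *not* superlinear. In particular, entropy and energy do not have it. No method based on dyadic Ulam matrices has it if almost everywhere continuity is dropped, or if the matrices are known only approximately.

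A penalized version retains the convergence property. For a small enough penalty exponent it converges at a polynomial rate, given power-law bounds on the approximability of the density, on its small values, and on one ergodic average. Another version converges in measure to the σ-finite invariant density of a conservative ergodic map, provided that density is integrable on a prescribed open union of cells.

**Key words.** invariant density, Frobenius–Perron operator, Hellinger affinity, moment constraint, Ulam matrix, infinite invariant measure

**AMS subject classifications.** Primary 37M25. Secondary 28D05, 37A40, 49K27, 90C25

## 1. Introduction.

Let $\mu$ be a Borel probability measure on a compact metric space $X$, and let $T:X\to X$ be Borel measurable and nonsingular, so that $\mu\circ T^{-1}\ll\mu$. A probability density $f$ is *invariant* if $T$ preserves $f\,d\mu$. We ask: *is there one numerical method which converges to an invariant density whenever one exists?*

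Ulam's method [17] is the usual candidate. Its classical convergence proofs and certified error bounds rely on expansion and on regularity of the density [12, 9]. Ding [8] and Bose and Murray [5, 6] avoided such assumptions by solving

$$
\text{Minimize } \Phi(f)=\int\phi(f)\,d\mu\quad\text{subject to}\quad \int f\,d\mu=1,\quad \int f\,(h\circ T-h)\,d\mu=0\ \ (h\in\mathcal H_n),
\tag{1.1}
$$

where $\mathcal H_n$ is a finite set of functions and $\phi(t)$ is, for example, $t\log t$ or $t^2/2$. The solutions converge provided some invariant density has $\Phi(f)<\infty$. The semidefinite method of Magron, Forets and Henrion [14] for polynomial systems likewise requires a density in $L^2$ or $L^\infty$. These hypotheses supply weak compactness, which keeps the approximations from concentrating on a null set. Since no superlinear $\Phi$ is finite on all densities, this approach does not reach the $L^1$ problem that motivates [6].

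We give up weak compactness and maximize $\int\sqrt f\,d\mu$ instead. Concentration is then permitted but unprofitable. A singular part contributes nothing to the objective, while the absolutely continuous part of any limit is invariant by itself and can be rescaled to do better. Our results are as follows.

1. If $T$ is continuous $\mu$-almost everywhere and has an invariant density, the maximizers converge in $L^1$ to an invariant density of maximal support (Theorem 3.3). Transition probabilities are not needed. The directed graph used in [6] to bound the supports of invariant densities suffices to compute one.
2. This theorem and the convergence theorem of Bose and Murray, which allows measurable $T$, have no common extension. Any method that uses dyadic Ulam matrices and succeeds for all maps whose unique invariant density is bounded must fail for some countably piecewise affine map (Theorem 3.7). This determines which objectives always converge for almost everywhere continuous maps (Corollary 3.8).
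3. Adding a penalty preserves convergence and, under two power-law hypotheses on the limit, gives a polynomial rate (Theorem 4.3). No spectral gap or stability of the discretization is required.
4. For conservative ergodic maps that are continuous almost everywhere, a local normalization computes infinite invariant densities that are integrable on a prescribed open set (Theorem 4.5).

Several ingredients have precedents. Invariance of the absolutely continuous part of an invariant measure is classical, and Avila and Bochi [3, Lemma 1] use it in a nonexistence criterion. Semicontinuity of integral functionals of measures goes back to Goffman and Serrin [10], and singular solutions of entropy problems are studied by Borwein and Lewis [4]. Invariant measures of closed relations, and the approximation of invariant measures by flows on graphs, appear in Miller and Akin [15] and Osipenko [16]. Diagonal constructions have been used against density estimators [2] and against algorithms for Koopman spectra [7].

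Section 2 describes the optimization problems. Results (1) and (2) are proved in Section 3, and results (3) and (4) in Section 4.

## 2. Optimization formulation with a concave objective.

Integrals and $L^p$ norms are taken with respect to $\mu$ unless another measure is shown. A *density* is a nonnegative function of integral 1. We write $P$ for the Frobenius–Perron operator, defined by $\int_BPf=\int_{T^{-1}B}f$, and $\mathcal F_\infty$ for the set of invariant densities. The closure of the graph of $T$ is denoted by $\Gamma\subseteq X\times X$, and $s\wedge t=\min(s,t)$.

Let $\mathcal P_n=\{B_i\}$ be finite Borel partitions of $X$ (mod $\mu$) into cells of positive measure, with maximal diameter tending to zero. They need not be nested. The conditional expectation $\Pi_n$ on $\mathcal P_n$ satisfies $\Pi_nf\to f$ in $L^1$ for every $f\in L^1$. The *Ulam matrix* $A_n(T)$ has entries
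$$A_{ij}=\mu(B_i\cap T^{-1}B_j).$$
A *circulation* on a set $G$ of pairs $(i,j)$ is a nonnegative matrix $F$, vanishing off $G$, with $\sum_{i,j}F_{ij}=1$ and $\sum_jF_{ij}=\sum_jF_{ji}$ for each $i$.

### 2.1. Two kinds of feasible set.

*Moment constraints.* Let $\mathcal H_n\subset L^\infty$ be finite. Assume that the $L^\infty$ distance from each continuous function to $\operatorname{span}(\mathcal H_n\cup\{1\})$ tends to zero. Let $\mathcal F_n$ be the set of densities satisfying the constraints in (1.1).

This includes the polynomials of [8] and the *partition basis* $\mathcal H_n=\{\mathbf 1_{B_i}\}$ of [6]. For the latter, the constraints say that $\Pi_nPf=\Pi_nf$. Equivalently, $F_{ij}=\int_{B_i\cap T^{-1}B_j}f$ is a circulation.

*Graph constraints.* Let $G_n$ contain every pair with $A_{ij}>0$, and assume that
$$\max_{(i,j)\in G_n}\operatorname{dist}(B_i\times B_j,\Gamma)\to0 .$$
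Thus $G_n$ may be the exact transition graph or a shrinking outer enclosure of it. Let $\mathcal F_n$ consist of the densities
$$f=\sum_i\Big(\sum_jF_{ij}\Big)\frac{\mathbf 1_{B_i}}{\mu(B_i)},\qquad F\text{ a circulation on }G_n .$$

**LEMMA 2.1.** *For either kind of feasible set:*

1. *Every invariant density is the $L^1$ limit of a sequence $g_n\in\mathcal F_n$.*
2. *If $f_n\in\mathcal F_n$ and $f_n\mu\to\nu$ weak\* along a subsequence, then some probability measure on $\Gamma$ has both marginals equal to $\nu$.*

*Proof.* (1) An invariant density $f$ satisfies all moment constraints. For graph constraints take $g_n=\Pi_nf$, which comes from $F_{ij}=\int_{B_i\cap T^{-1}B_j}f$.

(2) For moment constraints, let $\pi_n$ be the image of $f_n\mu$ under $x\mapsto(x,Tx)$. It is carried by $\Gamma$. The assumption on $\mathcal H_n$ gives $\int f_n(h\circ T-h)\to0$ for continuous $h$, so both marginals tend to $\nu$.

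For graph constraints, put $\pi_n=\sum F_{ij}\,\mu_i\otimes\mu_j$, where $\mu_i$ is the normalized restriction of $\mu$ to $B_i$. Both marginals equal $f_n\mu$, and $\pi_n$ is carried by shrinking neighbourhoods of $\Gamma$.

In each case any weak\* cluster point of $(\pi_n)$ is as required. □

### 2.2. The objectives.

Let $u:[0,\infty)\to[0,\infty)$ be continuous and strictly concave, with $u(0)=0$ and $u(t)/t\to0$ as $t\to\infty$. Then $u$ is strictly increasing and subadditive. We consider

$$
\text{Maximize } U(f)=\int u(f)\quad\text{subject to } f\in\mathcal F_n. \tag{$P_n$}
$$

By Jensen's inequality, $U(f)\le u(1)$ and $|U(f)-U(g)|\le u(\|f-g\|_1)$ for densities $f,g$. For $n\le\infty$ put $U_n=\sup_{\mathcal F_n}U$, with $\sup\emptyset=0$. When $u(t)=\sqrt t$ we write $J$ and $J_n$. Thus $J(f)$ is the Hellinger affinity between $f\mu$ and $\mu$.

With graph constraints, $(P_n)$ is a concave maximization over a compact polytope. The same holds for the partition basis, because averaging $f$ over each $B_i\cap T^{-1}B_j$ preserves feasibility and does not decrease $U$. The polytopes are nonempty, since every vertex has an outgoing edge and so the graph contains a cycle. In these two cases $(P_n)$ therefore has a unique solution.

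## 3. Main results.

### 3.1. Convergence.

**LEMMA 3.1.** *Let $T$ be continuous almost everywhere. Suppose that a probability measure $\pi$ on $\Gamma$ has both marginals equal to $\nu=g\mu+\nu_s$, where $\nu_s\perp\mu$. Then $Pg=g$.*

*Proof.* Let $C$ be the set of continuity points of $T$. If $x\in C$ and $(x,y)\in\Gamma$, then $y=Tx$. Hence, for every Borel set $B$,
$$
\int_BPg=\int_{C\cap T^{-1}B}g\le\pi\big((C\cap T^{-1}B)\times X\big)\le\pi(X\times B)=\nu(B).
$$
Taking $B$ disjoint from a $\mu$-null set that carries $\nu_s$ gives $Pg\le g$. The two functions have the same integral, so they are equal. □

The next lemma also covers a case needed in Section 4.2. For bounded $u$ we set $u(\infty)=\sup u$.

**LEMMA 3.2.** *Let $f_n:X\to[0,\infty]$ and $g:X\to[0,\infty)$ be measurable. Assume either that the $f_n$ are densities and $g\in L^1$, or that $u$ is bounded. Suppose that, for each $M>0$, every weak $L^2$ cluster point of $(f_n\wedge M)$ is at most $g$. Then*
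$$\limsup U(f_n)\le U(g).$$
*If moreover $U(f_n)\to U(g)$, then $f_n\to g$ in measure.*

*Proof.* Fix $R>0$ and $0<\delta\le1$. Put $Z_n=\{g\le R,\ |f_n-g|\ge2\delta\}$ and
$$
c=\min\Big\{2u\big(\tfrac{s+t}2\big)-u(s)-u(t):\ s,t\in[0,R+2],\ |s-t|=\delta\Big\}>0 .
$$
Write $u'$ for the right derivative. For $s>0$, the function $t\mapsto u(s)+u'(s)(t-s)-u(t)$ is convex, nonnegative and zero at $s$. It is at least $2u(\frac{s+t}2)-u(s)-u(t)$. Consequently it is at least $c$ when $s\le R+1$ and $|t-s|\ge\delta$.

Take $0<\varepsilon\le\delta$ and $M\ge R+2$. Applying this with $s=g+\varepsilon$ and $t=f_n\wedge M$ gives
$$
U(f_n\wedge M)+c\,\mu(Z_n)\le U(g+\varepsilon)+\int u'(g+\varepsilon)\,(f_n\wedge M-g-\varepsilon).
$$
The last integral is finite because $su'(s)\le u(s)$. Its upper limit is at most zero, because $u'(g+\varepsilon)$ is bounded and nonnegative.

Also $U(g+\varepsilon)\le U(g)+u(\varepsilon)$. The difference $U(f_n)-U(f_n\wedge M)$ is at most $u(M)/M$ for densities, and at most $u(\infty)-u(M)$ for bounded $u$. Letting $n\to\infty$, and then $M\to\infty$ and $\varepsilon\to0$, we obtain
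$$\limsup\big(U(f_n)+c\,\mu(Z_n)\big)\le U(g).$$
Both assertions follow, since $R$ and $\delta$ were arbitrary. □

**THEOREM 3.3 (Convergence).** *Let $T$ be nonsingular and continuous $\mu$-almost everywhere. Let $\mathcal F_n$ and $u$ be as in Section 2.*

1. *$U_n\to U_\infty$. In particular, $U_n\to0$ if and only if $T$ has no invariant density.*
2. *If $T$ has an invariant density, then $U$ has a unique maximizer $f_*$ on $\mathcal F_\infty$. Every sequence $f_n\in\mathcal F_n$ with $U_n-U(f_n)\to0$ satisfies $\|f_n-f_*\|_1\to0$.*
3. *In that case, every invariant density vanishes almost everywhere on $\{f_*=0\}$.*

*Proof.* Consider $f_n\in\mathcal F_n$ along any subsequence. Pass to a further subsequence with $f_n\mu\to\nu=g\mu+\nu_s$, where $\nu_s\perp\mu$. Lemmas 2.1 and 3.1 give $Pg=g$. Any weak cluster point $q$ of $(f_n\wedge M)$ satisfies $q\mu\le\nu$, and hence $q\le g$. By Lemma 3.2,
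$$
\limsup U(f_n)\le U(g)\le U_\infty. \tag{3.1}
$$
The second inequality is trivial if $g=0$. Otherwise it holds because $g/\int g\in\mathcal F_\infty$, and it is strict unless $\int g=1$.

Thus $\limsup U_n\le U_\infty$. Lemma 2.1(1) and the continuity of $U$ give $\liminf U_n\ge U_\infty$. This proves (1).

Now suppose that $U_\infty>0$ and $U_n-U(f_n)\to0$. Equality holds throughout (3.1), so $g$ is a density which maximizes $U$ on the convex set $\mathcal F_\infty$. Strict concavity makes this maximizer unique; call it $f_*$. Along the chosen subsequence, $f_n\to f_*$ in measure by Lemma 3.2, and then in $L^1$ by Scheffé's lemma. The initial subsequence was arbitrary, so (2) follows.

For (3), let $f\in\mathcal F_\infty$. Since $P(f\wedge kf_*)\le f\wedge kf_*$, each $f\wedge kf_*$ is fixed by $P$. Letting $k\to\infty$ and subtracting from $f$ shows that $f\mathbf 1_{\{f_*=0\}}$ is fixed. If this function is nonzero, normalize it to a density $g$. Since $g$ and $f_*$ have disjoint supports,
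$$U\big((1-\varepsilon)f_*+\varepsilon g\big)\ge(1-\varepsilon)U(f_*)+U(\varepsilon g).$$
As $\varepsilon\downarrow0$, monotone convergence gives $U(\varepsilon g)/\varepsilon\to u'(0)>u(1)\ge U(f_*)$. This contradicts the maximality of $f_*$. □

### 3.2. The dual problem for a partition basis.

Let $G^0_n$ be the set of edges of the graph $\{A_{ij}>0\}$ that lie on a directed cycle. Put
$$X_0(n)=\bigcup_{(i,j)\in G_n^0}B_i\cap T^{-1}B_j .$$
This is the restricted domain of [6, Proposition 4.3]. Every circulation is a nonnegative combination of cycles, so every $f\in\mathcal F_n$ vanishes off $X_0(n)$.

**PROPOSITION 3.4.** *For the partition basis and $u(t)=\sqrt t$,*
$$
J_n^2=\min\Big\{\sum_{(i,j)\in G^0_n}\frac{A_{ij}}{1+\lambda_j-\lambda_i}\ :\ 1+\lambda_j-\lambda_i>0\text{ on }G_n^0\Big\}. \tag{$D_n$}
$$
*For any minimizer $\lambda$, the solution of $(P_n)$ equals $J_n^{-2}(1+\lambda_j-\lambda_i)^{-2}$ on $B_i\cap T^{-1}B_j$ for $(i,j)\in G_n^0$.*

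*Proof.* We maximize $\sum\sqrt{A_{ij}F_{ij}}$ over circulations on $G_n^0$. Since $\sum F_{ij}(1+\lambda_j-\lambda_i)=1$, the Cauchy–Schwarz inequality bounds $J_n^2$ by every sum in $(D_n)$.

Some circulation is positive on all of $G^0_n$, and $\sqrt t$ has infinite slope at zero. The optimal $F$ is therefore positive on $G_n^0$. Lagrange's rule gives $\sqrt{A_{ij}/F_{ij}}=c+\lambda'_j-\lambda'_i$, and summing against $F_{ij}$ shows that $c=J_n$. Then $\lambda=\lambda'/J_n$ attains the bound and gives the stated formula. By strict convexity, all minimizers have the same differences $\lambda_j-\lambda_i$ on $G^0_n$. □

### 3.3. Obstructions for arbitrary methods.

In this subsection $X=[0,1]$, $\mu$ is Lebesgue measure, and $\mathcal P_n$ consists of the dyadic intervals of length $2^{-n}$. We build maps that appear, at a given resolution, to hold most of their invariant mass in a small trap. A change below that resolution empties the trap.

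Put $Y=[\frac12,1)$. For $k\ge1$, let $I_k$ and $I_k'$ be the two halves of $[2^{-k-1},2^{-k})$, and let $Y_k=\frac12+(I_k\cup I_k')$. We call $Y_k\cup I_k\cup I_k'$ the $k$th *block*. All affine maps below are increasing, and the values of $T$ at $0,\frac12,1$ are immaterial.

Choose finitely or countably many disjoint intervals in $I_k$, called *doors*, whose union $E_k$ has measure $4^{-k}\mu(I_k)$. Let $T$ map $I_k'$ and each door affinely onto $Y$. On $I_k\setminus E_k$ set
$$
Tx=\inf I_k+\frac{\mu\big([0,x]\cap(I_k\setminus E_k)\big)}{1-4^{-k}}. \tag{3.2}
$$
This map is nondecreasing and carries $\mu|_{I_k\setminus E_k}$ to $(1-4^{-k})\mu|_{I_k}$. We complete the definition by giving each block one of three states.

- *Idle.* There is one door, and $T$ maps $Y_k$ affinely onto $I_k'$.
- *Loaded.* The doors are dyadic intervals, and $T|_{Y_k}$ is the affine bijection $\tau_k:Y_k\to I_k$.
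- *Drained at level $n\ge k+2$.* Start from a loaded block with $E_k$ dense in $I_k$. Keep the doors of length at least $2^{-n}$, and keep $T=\tau_k$ on their preimages in $Y_k$. Every remaining cell $B\in\mathcal P_n$ in $I_k$ contains whole doors of positive total length. Replace these by one door $D_B\subseteq B$ of that length, and map $\tau_k^{-1}B$ affinely onto $D_B$. Use (3.2) with the new doors.

Loaded blocks with dense $E_k$ exist: decompose a dense open set of the required measure into maximal dyadic intervals. Idle and drained blocks have finitely many affine pieces. Every choice of states defines a nonsingular map.

**LEMMA 3.5.** *The matrix $A_n(T)$ does not depend on the states or doors of the blocks with $k\ge n$. It is also unchanged when a loaded block is drained at level $n$.*

*Proof.* If $k\ge n$, then $I_k\cup I'_k$ lies in the first cell. In every state, $Y_k$ and $I_k\setminus E_k$ are sent into that cell, and the fixed mass of $E_k\cup I_k'$ is spread uniformly over $Y$.

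Draining does not change the cell containing $Tx$ for $x\in Y_k$. It also preserves the image of $\mu|_B$ for each cell $B\subseteq I_k$. Indeed, merged doors send the same mass uniformly to $Y$, and the right side of (3.2) is unchanged at endpoints of cells. □

**LEMMA 3.6.** *If at most one block is loaded, then $T$ has a unique invariant density $f_T$. Moreover:*

1. *$f_T$ is bounded if all but finitely many blocks are idle.*
2. *$\int xf_T\ge3/8$ if no block is loaded.*
3. *$\int xf_T<1/4$ if a block with $k\ge4$ is loaded.*

*Proof.* Let $g=1$ on $Y$. On $I_k\cup I_k'$, define $g$ as follows:

- $g=2\cdot\mathbf 1_{I_k'}$ for an idle block;
- $g=2\cdot4^k\,\mathbf 1_{I_k}$ for a loaded block;
- $g=P\mathbf 1_{Y_k}$ for a drained block.

In the last case $g$ is constant on each of finitely many doors and zero elsewhere. In each case $Pg=g$ on $I_k\cup I_k'$, and the block returns mass $\mu(Y_k)$ uniformly to $Y$. Hence $Pg=g$ everywhere.

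The mass of $g$ on $I_k\cup I_k'$ is $2^{k-1}$ for a loaded block and $2^{-k-1}$ otherwise. Put $f_T=g/\int g$; then (1) is clear. With no loaded block, $\int g=1$ and $\int xg\ge\int_Yx=3/8$. With a loaded block $k\ge4$, the mass of $f_T$ outside $I_k$ is less than $1/9$, so $\int xf_T<1/9+1/16<1/4$.

For uniqueness, note that almost every orbit enters $Y$. An absolutely continuous invariant probability is therefore determined by its restriction to $Y$, which is invariant for the first return map $R$.

Split each $Y_k$ into countably many sets $Y_{k,w}$, according to the return time and the door used, if any. On each of these, $R$ is nondecreasing and carries normalized Lebesgue measure to normalized Lebesgue measure on $Y$. The transfer operator of $R$ thus has the form
$$P_Rq=\sum_{k,w}\frac{\mu(Y_{k,w})}{\mu(Y)}\,q\circ\rho_{k,w},$$
with nondecreasing, almost everywhere defined inverse branches $\rho_{k,w}:Y\to Y_k$. If $q$ is bounded and nondecreasing, then so is $P_Rq$, and
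$$\operatorname{osc}P_Rq\le\sum_k2^{-k}\operatorname{osc}_{Y_k}q\le\tfrac12\operatorname{osc}q .$$
Such functions span a dense subspace of $L^1(Y)$. Hence $P_R^jq$ tends to a constant for every $q\in L^1(Y)$, and only constants are fixed by $P_R$. □

Among nonsingular maps of $[0,1]$ with a unique invariant density $f_T$, we single out two classes. The class $\mathcal T_b$ consists of those with $f_T$ bounded. The class $\mathcal T_a$ consists of those that are affine on each component of an open set with countable complement. Maps in $\mathcal T_a$ are continuous almost everywhere.

A *method* is any sequence of real-valued functions $\Theta_n$ on $2^n\times2^n$ matrices. We do not require it to be computable, and we ask it only to find the mean of $f_T$.

**THEOREM 3.7.**

1. *No method satisfies $\Theta_n(A_n(T))\to\int xf_T$ for every $T\in\mathcal T_b\cup\mathcal T_a$.*
2. *Let $\varepsilon_n>0$ be arbitrary. No method satisfies $\Theta_n(\hat A_n)\to\int xf_T$ for every $T\in\mathcal T_a$ and every sequence $\hat A_n$ whose entries are within $\varepsilon_n$ of those of $A_n(T)$.*

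*Proof.* (1) Suppose that the method succeeds on $\mathcal T_b$. Begin with all blocks idle and put $n_0=4$. At stage $j\ge1$, load block $k_j=n_{j-1}$ with dense doors, and call the resulting map $T_j$. By Lemma 3.6, $T_j\in\mathcal T_b$ and its mean is less than $1/4$. So there is $n_j\ge k_j+2$ with
$$\Theta_{n_j}(A_{n_j}(T_j))<1/4 .$$
Drain block $k_j$ at level $n_j$, and go to the next stage.

Each block is altered in at most one stage, so this defines a map $T$ whose blocks are all idle or drained. Thus $T\in\mathcal T_a$ and $\int xf_T\ge3/8$. By Lemma 3.5, $A_{n_j}(T)=A_{n_j}(T_j)$ for every $j$. The method therefore fails on $T$.

(2) Suppose that such a method exists, and repeat the construction with one change. Load block $k=k_j$ with consecutive dyadic doors of lengths $2^{-i}4^{-k}\mu(I_k)$, $i\ge1$, starting at the left end of $I_k$. Now $T_j\in\mathcal T_a$, so $n_j$ can be chosen as before.

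Before draining, keep the first $N$ doors and replace the others by dyadic doors of the same total length, dense in the rest of $I_k$. As $N\to\infty$, the modified maps converge to $T_j$ in measure. Since $T_j$ is nonsingular, their matrices at level $n_j$ converge to $A_{n_j}(T_j)$. Choose $N$ so that the entries differ by at most $\varepsilon_{n_j}$, and then drain.

For the final map $T$, Lemma 3.5 shows that $\hat A_{n_j}=A_{n_j}(T_j)$ are permitted inputs. The method fails on them. □

Thus almost everywhere continuity cannot be dropped from Theorem 3.3 by changing the method. On $\mathcal T_a$, the zero patterns of the Ulam matrices suffice for convergence, whereas their entries to any prescribed accuracy do not.

### 3.4. Which objectives always converge?

**COROLLARY 3.8.** *Let $\phi:[0,\infty)\to\mathbb R$ be continuous and strictly convex, and let $f_n$ minimize $\int\phi(f)$ over $\mathcal F_n$ for the partition basis. The following are equivalent.*

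1. *$\lim_{t\to\infty}\phi(t)/t<\infty$.*
2. *For all $X$, $\mu$ and $\mathcal P_n$ as in Section 2, and every nonsingular, almost everywhere continuous $T$ with an invariant density, $f_n$ converges in $L^1$ to an invariant density.*

*If (1) fails, there is $T\in\mathcal T_a$ for which, with dyadic partitions, $f_n\mu$ does not even converge weak\* to $f_T\mu$.*

*Proof.* If the limit is $c<\infty$, apply Theorem 3.3 with $u(t)=\phi(0)+ct-\phi(t)$.

Otherwise use dyadic partitions of $[0,1]$. The number $\int x\,\Pi_nf_n$ depends only on $A_n(T)$, so it defines a method. It differs from $\int xf_n$ by at most $2^{-n}$.

For $T\in\mathcal T_b$ we have $\Phi(f_n)\le\Phi(f_T)<\infty$, so $(f_n)$ is uniformly integrable. Every weak $L^1$ cluster point satisfies all the dyadic constraints, and hence equals $f_T$. The method therefore succeeds on $\mathcal T_b$. By Theorem 3.7(1), it fails somewhere on $\mathcal T_a$. □

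## 4. Applications.

Throughout this section $T$ is nonsingular and continuous almost everywhere, and we use the partition basis.

### 4.1. A penalized method with a polynomial rate.

Theorem 3.3 gives no rate, but it applies to approximate maximizers. This leaves room for a second criterion. Put $r_n(f)=\|f-\Pi_nf\|_1$. The members of $\mathcal F_n$ with $r_n(f)=0$ are exactly Ulam's fixed densities. For a fixed $\gamma>0$, consider

$$
\text{Maximize } J(f)-r_n(f)^\gamma\quad\text{subject to }f\in\mathcal F_n. \tag{$P_n^\gamma$}
$$

Averaging over the sets $B_i\cap T^{-1}B_j$ does not increase $r_n$. So this is again a finite problem determined by $A_n(T)$, and it has a solution. It need not be convex, but it reduces to a search over one parameter $\delta$ among the convex programs $\max\{J(f):f\in\mathcal F_n,\ r_n(f)\le\delta\}$.

Suppose that $T$ has an invariant density, and let $f_*$ maximize $J$ on $\mathcal F_\infty$. Write $\nu_*=f_*\mu$, and let $\|\cdot\|_*$ be the norm of $L^2(\nu_*)$. The function $\psi=f_*^{-1/2}$ always belongs to $L^2(\nu_*)$, and its mean is $J_\infty$.

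Choose positive numbers $\delta_n\to0$ with $\delta_n\ge r_n(f_*)$. Our rate will assume that, for some $C_0,a>0$ and $0<b\le1$,

**(R1)** $\ \big\|\frac1N\sum_{k<N}\psi\circ T^k-J_\infty\big\|_*\le C_0N^{-b}$ for all $N\ge1$;

**(R2)** $\ \mu\{x\in X_0(n):f_*(x)<s\}\le C_0s^a$ for all $n$ and all $s\ge\delta_n$.

Condition (R1) concerns a single function and requires neither mixing nor ergodicity. Condition (R2) holds, for example, if $f_*^{-a}\in L^1$. Put
$$\beta=\frac{ab}{2a+b}.$$
Constants $C$ below do not depend on $n$ or $f$.

**LEMMA 4.1.** *Let $f\in\mathcal F_n$ and $t\ge1$, and let $\varepsilon>0$ satisfy $\varepsilon\ge r_n(f)+r_n(f_*)$. Then $v=(f/f_*)\wedge t$ satisfies*
$$\|\sqrt v\circ T-\sqrt v\|_*\le\sqrt{3t\varepsilon}\,\Big(2+\sqrt{\log(1+1/\varepsilon)}\Big).$$

*Proof.* Write $\Pi=\Pi_n$, $\theta=t\varepsilon$ and $L=\log(1+1/\varepsilon)$. Put $z=f\wedge tf_*$ and $\bar z=\Pi f\wedge t\Pi f_*$. Positivity of $P$ and the constraint $\Pi Pf=\Pi f$ give
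$$\Pi z\le\bar z,\qquad \Pi Pz\le\bar z,\qquad\|\bar z-z\|_1\le\theta .$$
Let $w=\bar z/\Pi f_*$, with $w=0$ where $\Pi f_*=0$. This is a step function with values in $[0,t]$, and $\|wf_*-z\|_1\le2\theta$. Set $\xi=\sqrt{w+\theta}$ and $\ell=\log(1+w/\theta)$, so that $0\le\ell\le L$.

Apply $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$ with $x=w+\theta$ and $y=w\circ T+\theta$, and integrate against the invariant measure $\nu_*$. This gives
$$
\begin{aligned}
\|\xi\circ T-\xi\|_*^2&\le\int(\ell-\ell\circ T)\,wf_*\\
&\le2\theta L+\int\ell\,(\Pi z-\Pi Pz)\\
&\le2\theta L+L\int(\bar z-\Pi Pz)\ \le\ 3\theta L .
\end{aligned}
$$
Finally, $\|\xi-\sqrt v\|_*^2\le\int|w+\theta-v|\,d\nu_*\le3\theta$. The triangle inequality completes the proof. □

**LEMMA 4.2.** *Assume (R1) and (R2). If $f\in\mathcal F_n$ and $\varepsilon=r_n(f)+\delta_n\le1/2$, then*
$$J(f)+\frac{J_\infty}{32}\|f-f_*\|_1^2\le J_\infty+C\varepsilon^\beta\log(1/\varepsilon).$$

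*Proof.* Take $s=\varepsilon^{b/(2a+b)}\ge\delta_n$ and $t=64/(J_\infty^2s)\ge1$. Let $v$ and $z$ be as in Lemma 4.1, and put
$$\eta=\|\sqrt v\circ T-\sqrt v\|_*,\qquad\sigma=\int(f-z),\qquad\Delta=\|\sqrt z-\sqrt{f_*}\|_2^2 .$$
Then $s^a=\varepsilon^\beta$, and Lemma 4.1 gives $\eta^b\le C\varepsilon^\beta\log(1/\varepsilon)$.

Let $S_k=\sum_{j<k}(\psi-J_\infty)\circ T^j$ and $h=\frac1N\sum_{k<N}S_k$. Then
$$\psi-J_\infty=h-h\circ T+S_N/N,\qquad \|h\|_*\le C_0N^{1-b}.$$
By invariance,
$$\int(h-h\circ T)\sqrt v\,d\nu_*=\int (h\circ T)(\sqrt v\circ T-\sqrt v)\,d\nu_*.$$
Since $\|\sqrt v\|_*\le1$, it follows that
$$\int(\psi-J_\infty)\sqrt v\,d\nu_*\le C_0\inf_{N\ge1}\big(N^{1-b}\eta+N^{-b}\big)\le C\eta^b .$$
Now $\int\psi\sqrt v\,d\nu_*=J(z)$ and $\int\sqrt v\,d\nu_*=\int\sqrt{zf_*}=1-\frac12(\sigma+\Delta)$. Hence
$$
J(z)\le J_\infty-\tfrac12J_\infty(\sigma+\Delta)+C\eta^b. \tag{4.1}
$$

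It remains to restore the truncated mass. Where $f_*\ge s$ and $f>z$, we have
$$\sqrt f-\sqrt z\le\frac{f-z}{\sqrt{ts}}=\frac{J_\infty}8(f-z).$$
Where $f_*<s$, use $\sqrt f-\sqrt z\le\sqrt{f-z}$, and recall that $f=0$ off $X_0(n)$. By (R2) and the Cauchy–Schwarz inequality,
$$
J(f)-J(z)\le\frac{J_\infty}8\sigma+\sqrt{C_0s^a\sigma}\le\frac{J_\infty}4\sigma+\frac{2C_0s^a}{J_\infty}. \tag{4.2}
$$
Add (4.1) and (4.2), and use $\|f-f_*\|_1^2\le4\|\sqrt f-\sqrt{f_*}\|_2^2\le8(\sigma+\Delta)$. □

Let $\kappa_n\in[0,\infty]$ be the stability constant of Ulam's method. It is the least constant with $\|q\|_1\le\kappa_n\|q-\Pi_nPq\|_1$ for all $\mathcal P_n$-step functions $q$ of integral zero, and is infinite if there is no such constant.

**THEOREM 4.3.** *Let $T$ be nonsingular and continuous almost everywhere, with an invariant density. Let $f_n$ solve $(P_n^\gamma)$. Then $f_n\to f_*$ in $L^1$. If (R1) and (R2) hold and $\gamma<\beta$, then for all large $n$,*
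$$\|f_n-f_*\|_1\le\min\big\{C\delta_n^{\gamma/2},\ 3(1+\kappa_n)\,\delta_n\big\}.$$

*Proof.* Write $\rho_n=r_n(f_n)$. Comparison with the feasible point $f_*$ gives
$$J(f_n)-\rho_n^\gamma\ge J_\infty-\delta_n^\gamma.$$
Theorem 3.3 now implies that $f_n\to f_*$, and consequently $\rho_n\to0$.

Under the additional hypotheses, Lemma 4.2 yields
$$\rho_n^\gamma+\frac{J_\infty}{32}\|f_n-f_*\|_1^2\le\delta_n^\gamma+o\big((\rho_n+\delta_n)^\gamma\big).$$
Hence $\rho_n\le2\delta_n$ for large $n$, and the first bound follows.

For the second, put $e=f_n-f_*$ and $q=\Pi_ne$. Then $\|e-q\|_1\le3\delta_n$, and the constraints give $q-\Pi_nPq=\Pi_nP(e-q)$. So $\|q\|_1\le3\kappa_n\delta_n$. □

The same computation bounds the error of Ulam's method by $(1+\kappa_n)\delta_n$. Under the hypotheses of the theorem, $(P_n^\gamma)$ matches this bound within a factor of 3, while its first bound holds however large $\kappa_n$ is.

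**COROLLARY 4.4.** *In Theorem 4.3, let $X=[0,1]^d$ with Lebesgue measure, and let $\mathcal P_n$ consist of cubes of side $1/n$. Suppose that for some $\alpha,a,c>0$:*

1. *$\|f_*(\cdot+y)-f_*\|_{L^1(\mathbb R^d)}\le C|y|^\alpha$, where $f_*$ is extended by zero;*
2. *$f_*^{-a}\in L^1$;*
3. *$\big\|\frac1N\sum_{k<N}h\circ T^k-\int h\,d\nu_*\big\|_*\le C\|h\|_{C^1}N^{-c}$ for all $h\in C^1$ and $N\ge1$.*

*Then $\|f_n-f_*\|_1=O(n^{-\alpha\gamma/2})$ for every sufficiently small $\gamma>0$.*

*Proof.* We may take $a\le1$. Condition (1) permits $\delta_n=Cn^{-\alpha}$, and (2) gives (R2).

Mollify $\sqrt{f_*}$ at scale $\rho\le1$. By (1), this gives $q\ge0$ with $\|q-\sqrt{f_*}\|_2\le C\rho^{\alpha/2}$ and $\|q\|_{C^1}\le C\rho^{-d-1}$. Put $\tau=\rho^{\alpha/4}$ and $h=1/(q+\tau)$. Comparing both $h$ and $\psi$ with $1/(\sqrt{f_*}+\tau)$ gives
$$\|h-\psi\|_*\le\tau^{-1}\|q-\sqrt{f_*}\|_2+\Big\|\frac\tau{\sqrt{f_*}+\tau}\Big\|_2\le C\tau^a .$$
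By (3), the left side of (R1) is at most $C\tau^a+C\tau^{-2}\rho^{-d-1}N^{-c}$. Taking $\rho$ to be a small negative power of $N$ proves (R1). □

### 4.2. Infinite invariant measures.

A concave objective does not need finite total mass. Let $W$ be an open set of positive measure which is, mod $\mu$, a union of cells of each $\mathcal P_n$. With $u(t)=t/(1+t)$, consider the following problem over measurable $f:X\to[0,\infty]$:

$$
\text{Maximize }U(f)\quad\text{subject to}\quad\int_Wf\le1,\qquad\int_{T^{-1}B}f\le\int_Bf\quad(B\in\mathcal P_n). \tag{$P_n^W$}
$$

As before, it suffices to consider functions that are constant on each $B_i\cap T^{-1}B_j$. A solution exists because $[0,\infty]$ is compact and the constraints are closed.

**THEOREM 4.5.** *Let $T$ be nonsingular, continuous almost everywhere, conservative and ergodic. Let $f_n$ solve $(P_n^W)$. If $T$ preserves a σ-finite measure $f_*\mu$ with $\int_Wf_*=1$, then $f_n\to f_*$ in measure and in $L^1(W)$. Otherwise $f_n\to0$ in measure.*

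*Proof.* Put $\nu_n=f_n\mu$. Let $O$ be the open set of points having a neighbourhood $V$ with $\limsup\nu_n(V)<\infty$. It contains $W$.

If $K\subseteq V$, with $K$ compact and $V$ open, then for large $n$ every cell meeting $K$ lies in $V$. The constraints then give $\nu_n(T^{-1}K)\le\nu_n(V)$. It follows that a continuity point $x$ belongs to $O$ whenever $Tx$ does. Almost every orbit consists of continuity points and enters $W$. Hence $\mu(O)=1$.

From any subsequence, extract one along which $\nu_n$ converges vaguely on $O$ to a Radon measure $\nu=g\mu+\nu_s$, with $\nu_s\perp\mu$. Then $g<\infty$ almost everywhere and $\int_Wg\le1$.

Let $0\le h\in C_c(O)$, and let $h_n$ equal $\sup_Bh$ on each cell $B$. Let $\chi$ be the lower semicontinuous envelope of $h\circ T$; it agrees with $h\circ T$ at continuity points of $T$. Then
$$
\int h\,Pg\le\int_O\chi\,d\nu\le\liminf\int h_n\circ T\,d\nu_n\le\lim\int h_n\,d\nu_n=\int h\,d\nu .
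$$
The last equality holds because $h_n\to h$ uniformly off a null set, with supports eventually in one compact subset of $O$. Thus $Pg\le g$.

We claim that $m=g\mu$ is invariant. Let $D$ be a set with $m(D)<\infty$. For $k\ge1$, let $R_k$ and $D_k$ be the sets of points inside and outside $D$, respectively, whose first positive hitting time of $D$ is $k$. With $D_0=D$, we have $T^{-1}D_{k-1}=R_k\cup D_k$. Repeated use of $Pg\le g$, together with conservativity, gives
$$m(D)\ge m(T^{-1}D)\ge\sum_km(R_k)=m(D).$$
Since $m$ is σ-finite, this proves the claim.

For a conservative ergodic map, nonzero σ-finite invariant densities are positive almost everywhere and unique up to scale [1, Theorem 1.5.6]. So $g=cf_*$ with $0\le c\le1$ in the first case of the theorem, and $g=0$ in the second.

Weak cluster points of $(f_n\wedge M)$ are at most $g$, so Lemma 3.2 gives $\limsup U(f_n)\le U(g)$. In the second case this says that $f_n\to0$ in measure. In the first, feasibility of $f_*$ gives $U(f_n)\ge U(f_*)$. Hence $c=1$, and $f_n\to f_*$ in measure by Lemma 3.2. Since $\int_Wf_n\le\int_Wf_*$, Scheffé's lemma gives convergence in $L^1(W)$. The initial subsequence was arbitrary, so the full sequence converges. □

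### 4.3. Examples.

*Example 1.* The piecewise affine map of [6, Section 4.3, Example 2] has an invariant density with values $0.8$ and $1.2$. Table 1 of [6] reports very slow convergence for both entropy and energy. Here $\psi$ is a function of an irreducible finite Markov chain, so (R1) holds with $b=1/2$. Condition (R2) holds for every $a$, and $\delta_n=O(1/n)$ for $n$ equal cells. Theorem 4.3 gives an error $O(n^{-\gamma/2})$ for each $\gamma<1/4$. We do not claim that this exponent is sharp.

*Example 2.* Let $Tx=x(1+(2x)^p)$ on $[0,\frac12]$ and $Tx=2x-1$ on $(\frac12,1]$.

For $0<p<1$, the invariant density is decreasing, bounded below and $O(x^{-p})$, and correlations of $C^1$ functions decay polynomially [13]. Corollary 4.4 applies, although there is no spectral gap.

For $p\ge1$, the map is conservative and ergodic, with an infinite invariant density that is integrable on $W=(\frac12,1)$ [11]. Then $J_n\to0$, and with dyadic partitions $(P_n^W)$ recovers that density without using an induced map.
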